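# SAT, Gadgets, Max2XOR and Connected Ground States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansótegui and Levy translate a clause of $k$ literals into Max2XOR with a tree-like gadget, which has $k-2$ auxiliary variables, or with a clique-like gadget, which has logarithmically many. With the first gadget, solutions that are connected by single flips have extensions that are connected by single flips through ground states. The second gadget loses this property.

We determine how many auxiliary variables the property costs, for clause-by-clause translations with unrestricted weights and couplings. The answer is $\Theta(k^{2/3}\log^{1/3}k)$. It becomes $\Theta(\sqrt k)$ if a move may flip two auxiliary variables, and $\Theta(\log k)$ if it may flip three or more.

## 1 Introduction

### Quantum Annealers

A quantum annealer searches for a ground state of an Ising Hamiltonian under the action of a transverse field $\sum_i\sigma_i^x$. This operator links two classical states exactly when they differ in one variable. Its restriction to the ground space is therefore the adjacency matrix of the graph that single flips define on the ground states. Local search uses the same graph when it moves between optimal assignments without climbing an energy barrier.

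The solutions of a SAT formula also form a graph under single flips. Translating the formula into an Ising Hamiltonian adds auxiliary variables, and this can disconnect solutions that were neighbours.

### Gadgets

A gadget replaces a clause with weighted XOR constraints on at most two variables, or equivalently with a quadratic polynomial. Ansótegui and Levy [1] give two main constructions for a clause of width $k$. The tree-like gadget uses $k-2$ auxiliary variables. The clique-like gadget, defined when $k$ is a power of two, uses $\log k-1$. We will see that the first keeps solutions connected and the second does not. We ask how far the tree-like gadget can be shortened before connectivity has to be lost.

Let a move flip either one original variable or at most $r$ auxiliary variables. Consider translations that replace each clause by a gadget with its own auxiliary variables. We require that connected solutions of any formula have extensions joined by such moves through ground states. Let $m_r(k)$ be the least number of auxiliary variables that a clause of width $k$ then needs. We prove the following bounds.

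| Auxiliary flips per move | $m_r(k)$ | Upper bound | Lower bound |
|---|---|---|---|
| $r=1$ | $\Theta(k^{2/3}\log^{1/3}k)$ | Theorem 10 | Theorem 18 |
| $r=2$ | $\Theta(\sqrt k)$ | Theorem 5 | Theorem 18 |
| $r\ge3$ | $\Theta(\log k)$ | Theorem 5 | known [2] |

The main results are the construction for $r=1$ and the lower bounds for $r=1,2$. The lower bounds hold for arbitrary real weights and arbitrary coupling graphs. The constructions use dense couplings, and we do not claim that they retain the energy gap of the tree-like gadget. The one for $r=1$ is probabilistic and has large constants.

### Related Work

Boros et al. [2] show that $\lceil\log k\rceil-1$ auxiliary variables are necessary and sufficient to quadratize a positive monomial of degree $k$, which amounts to translating one clause. Hence a polynomial lower bound must use the moves between ground states.

Gopalan et al. [6] study the solution graphs of Boolean formulas and introduce *faithful expressibility*. It requires that all extensions of a solution be connected, and that neighbouring solutions share an extension. They characterize the sets of relations that can faithfully express every relation. Our requirement is weaker, because it allows extra ground states that no walk uses. Our lower bound for $r=1$ therefore also applies to faithful gadgets. Lemma 3 adapts two of their arguments.

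Dobrynin et al. [4] sample the energy landscapes of quadratized 3SAT instances. They observe that auxiliary variables create barriers and worsen connectivity, and they relate this to the performance of Ising machines. Matsuda et al. [12] show that transverse-field annealing can miss some degenerate ground states, and consider drivers that flip several spins. This is one motivation for $r>1$.

Our proofs borrow several tools. The construction uses a theorem of Rudelson and Vershynin [13] and the idea of Kashin representations [11]. It also uses spreading and tensoring steps in the style of [7, 9]. The lower bound uses a rescaling in the style of Forster [5] and Cohen et al. [3], and the Fourier method of Halász [8]. We know of no earlier superlogarithmic lower bound for connected clause gadgets, and of no sublinear construction for single flips.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $|x|$ for the number of ones in $x$. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The last is the sum of the singular values. We write $X_l$ for column $l$ of a matrix $X$, and $\binom a2=a(a-1)/2$ for every integer $a$.

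**Definition 1.** A *penalty* for $S\subseteq\{0,1\}^k$ is a quadratic polynomial $\mathcal H(x,b)$ on $\{0,1\}^{k+m}$ such that $\min_b\mathcal H(x,b)$ is $0$ for $x\in S$ and at least $1$ otherwise. The variables $x$ are *original* and the variables $b$ are *auxiliary*. A zero $(x,b)$ is a *ground state over* $x$. A *gadget* is a penalty for the satisfying assignments of $x_1\vee\dots\vee x_k$.

This agrees with the $(\alpha,\beta)$-gadgets of [1], where $\mathcal H$ is $\alpha$ minus the weight of the satisfied 2XOR constraints. Every quadratic polynomial has this form. A *translation* chooses a gadget for each width, and substitutes $1-x_i$ for negative literals. It maps a CNF formula to the sum of the gadgets of its clauses, with disjoint auxiliary variables.

A *walk* in $S$ is a sequence of elements of $S$ in which consecutive terms differ in at most one variable. An *$r$-move* flips either one original variable or at most $r$ auxiliary variables. An *$r$-walk* is a sequence of ground states joined by $r$-moves.

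**Definition 2.** A translation is *$r$-connected* if, for every CNF formula and any two solutions joined by a walk of solutions, some ground states over them are joined by an $r$-walk. We write $m_r(k)$ for the least number of auxiliary variables in the width-$k$ gadget of an $r$-connected translation.

A penalty for $S$ is *$r$-lifting* if every walk in $S$ is, up to repetitions, the projection of an $r$-walk.

To prove that a penalty is $r$-lifting, it suffices to fix a *standard* ground state over every $x\in S$, and to join the standard states of any two neighbours by an $r$-walk with only one flip of an original variable.

**Lemma 3.**

1. A sum of $r$-lifting penalties with disjoint auxiliary variables is an $r$-lifting penalty for the conjunction of their constraints. In particular, a translation made of $r$-lifting gadgets is $r$-connected.
2. Consider a gadget of an $r$-connected translation. Let $x^0,\dots,x^T$ be a walk of satisfying assignments of its clause that flips each variable at most once. Then the gadget has an $r$-walk that starts over $x^0$, ends over $x^T$, and stays over $\{x^0,\dots,x^T\}$.

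*Proof.* For the first statement, lift the walk separately in every penalty. Before flipping an original variable, perform the pending auxiliary moves of the penalties that contain it, one penalty after another.

For the second, add unit clauses that fix the variables that are never flipped. Add binary clauses saying that each flipped variable can have its final value only if the previously flipped one does. The solutions of the resulting formula are exactly $x^0,\dots,x^T$. Apply Definition 2 and restrict the $r$-walk to the given gadget. ∎

## 3 Walks in the Known Gadgets

The tree-like gadget of [1] is built on a binary tree with leaves $x_1,\dots,x_k$. The root is the constant $1$, and the other internal nodes are auxiliary. A node $c$ with children $a,a'$ contributes $a\oplus a'=1$, $a\oplus c=0$ and $a'\oplus c=0$, each with weight $1/2$. The penalty therefore counts the internal nodes that differ from both of their children. For unit clauses we use $1-x_1$.

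**Lemma 4.** The tree-like gadget is $1$-lifting. For $k\ge4$, the clique-like gadget belongs to no $r$-connected translation, for any $r$.

*Proof.* In the standard state, each node is the disjunction of the leaves below it. When $x_i$ goes from $0$ to $1$, the nodes that must change form a path going up from $x_i$. Flip them in that order. After a node is flipped, its parent still agrees with its sibling. The node itself, if internal, agrees with the child flipped just before. So every state is a ground state. To lower $x_i$, reverse the walk.

The ground states of the clique-like gadget are given by $|x|+\sum_{j\ge1}2^jb_j\in\{k-1,k\}$ [1]. The sum over $j$ must be $k-2$ when $|x|=2$, and $k-4$ when $|x|=3$. Two neighbours with these weights have no common extension, which contradicts Lemma 3(2). ∎

## 4 New Gadgets From SAT to Max2XOR

### 4.1 Two Counter-Like Gadgets

Given positive integers $w_1,\dots,w_m$, the polynomial
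$$\mathcal H(x,b)=\binom{|x|-w\cdot b-1}{2}$$
vanishes exactly when $|x|-w\cdot b\in\{1,2\}$, and is at least $1$ otherwise. Polynomials of this kind are used in [1, 2]. We choose $w$ so that the counter $w\cdot b$ is easy to increment.

**Theorem 5.** For $k\ge2$, we have $m_2(k)\le\lceil\sqrt{2k}\rceil$ and $m_3(k)\le2\lceil\log k\rceil$.

*Proof.* It suffices to find $b^0,\dots,b^{k-1}$ with $w\cdot b^s=s$, such that $r$-moves lead from $b^s$ to $b^{s+1}$ while $w\cdot b$ stays in $\{s,s+1\}$. The standard state is then $(x,b^{|x|-1})$. To raise a variable, flip it and then increment the counter.

For $r=2$, take $w_j=j$ for $1\le j\le\lceil\sqrt{2k}\rceil$. Place a token on position $1$, and shift it right one position at a time until it is blocked. Repeat with a new token. Each step adds one to the counter, and $\sum_j w_j\ge k$.

For $r=3$, take two variables of weight $2^j$ for each $0\le j<\lceil\log k\rceil$. Let $b^s$ hold the binary expansion of $s$ in the first copies. To increment, set a free variable of weight $1$. While both variables of some weight $2^j$ are set, clear them and set a free one of weight $2^{j+1}$, in one move. Always use the first copy when it is free. ∎

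### 4.2 A Hadamard-Like Gadget

With single flips, the counter above has to be unary. We will split the variables into $d$ groups and let every auxiliary variable change the counters of many groups at once, each by $\pm1$. The first step is to find vectors of signs that reach far in every direction and can be generated with few additions.

A *chain* is a sequence $v_1,\dots,v_G\in\{0,\pm1\}^d$ that starts with the $d$ unit vectors. Each later term is a signed sum of at most two earlier terms with distinct indices, called its *arguments*. We also view $v_h$ as the linear form $\theta\mapsto v_h\cdot\theta$.

We use the following special case of [13, Theorem 3.4]. Let $W$ be the symmetric $n\times n$ Walsh–Hadamard matrix, with entries $\pm1$, and let $\Lambda=\log^5n$. For every large power of two $n$, there is a set $J$ of $n/2$ rows such that
$$\|(Wf)_J\|^2\ge\tfrac n4\|f\|^2\quad\text{whenever $f$ has at most $n/\Lambda$ nonzero entries.}\tag{1}$$

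**Lemma 6.** Let $n$ be a large power of two, $B=\lceil\sqrt{\log n}\rceil$, $D=B^{30}$ and $d=Dn/2$. There is a chain of length $G=O(d\log d)$, with a set $\mathrm{Out}$ of indices, such that
$$\frac1{|\mathrm{Out}|}\sum_{h\in\mathrm{Out}}|v_h\cdot\theta|\ \ge\ \kappa\,\frac{\|\theta\|_1}{\sqrt d}\qquad\text{for all }\theta\in\mathbb R^d,$$
where $\kappa>0$ is an absolute constant.

*Proof.* **Transforms.** Split $\theta$ into parts $\theta^1,\dots,\theta^D$ of length $n/2$. Regard each part as a vector of $\mathbb R^n$ that vanishes on $J$, and put $f^a=W\theta^a$. The fast transform computes all these forms with $O(d\log n)$ additions, and all intermediate coefficients lie in $\{0,\pm1\}$.

The vector $Wf^a=n\theta^a$ vanishes on $J$. If $|T|\le n/\Lambda$, then (1) gives $\frac n4\|f^a_T\|^2\le\|(Wf^a_{T^c})_J\|^2\le n\|f^a_{T^c}\|^2$. Since $\|f^a\|^2=n\|\theta^a\|^2$, we obtain the first inequality in
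$$\|f^a_{T^c}\|^2\ge\frac n5\|\theta^a\|^2,\qquad \|f^a\|_1\ge\frac{n\|\theta^a\|}{\sqrt{5\Lambda}}.\tag{2}$$
For the second, let $T$ index the $\lfloor n/\Lambda\rfloor$ entries of largest absolute value, so that $\|f^a_{T^c}\|^2\le\Lambda\|f^a\|_1^2/n$.

**Transversals.** Let $f=(f^1,\dots,f^D)$. A *transversal* $\tau$ selects one coordinate of every $f^a$, giving $f_\tau\in\mathbb R^D$. Draw $R=2n\lceil64\ln D\rceil$ transversals independently and uniformly.

Let $S$ be a set of $s\ge100n$ coordinates. By Chernoff's bound, $|S\cap\tau|<s/(2n)$ has probability at most $e^{-s/(8n)}$. This happens for at least $R/4$ of the transversals with probability at most
$$2^Re^{-Rs/(32n)}\le e^{-Rs/(64n)}\le D^{-2s}.$$
There are at most $(eDn/s)^s\le D^s$ sets of size $s$. So we can fix transversals such that every collection $\mathcal C$ of $R/2$ of them satisfies
$$\sum_{\tau\in\mathcal C}|S\cap\tau|\ge\frac{R|S|}{8n}\qquad\text{whenever }|S|\ge100n.\tag{3}$$

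Given $\theta$, let $T$ index the $100n$ entries of $f$ of largest absolute value, and let $\lambda$ be the least of these absolute values. Apply (3) to $S=\{j:f_j^2>y\}$ and integrate over $0\le y<\lambda^2$. This gives $\sum_{\tau\in\mathcal C}\|f_\tau\|^2\ge R\|f_{T^c}\|^2/(8n)$. Choose $\mathcal C$ to be the half with the smallest $\|f_\tau\|$. Every transversal in the other half then has $\|f_\tau\|\ge\|f_{T^c}\|/(2\sqrt n)$.

Call a part *heavy* if it contains more than $n/\Lambda$ elements of $T$, and *light* otherwise. By (2) and Cauchy–Schwarz, the average of $\|f_\tau\|$ is at least $\sum_{a\text{ light}}\|\theta^a\|/(4\sqrt{5D})$.

To handle the heavy parts, add $R/n$ copies of each transversal $(j,\dots,j)$. By (2), the average over these is at least $\max_a\|\theta^a\|/\sqrt{5\Lambda}$. There are at most $100\Lambda$ heavy parts, and $\Lambda^3\le D$. So this average is at least $\sum_{a\text{ heavy}}\|\theta^a\|/(100\sqrt{5D})$. Over all $2R$ transversals,
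$$\operatorname{avg}_\tau\|f_\tau\|=\Omega\Big(\sum_a\|\theta^a\|/\sqrt D\Big)=\Omega\big(\|\theta\|_1/\sqrt d\big).\tag{4}$$

**Signs.** There is a $64B\times B$ sign matrix $K$ with $\operatorname{avg}_j|(Ky)_j|\ge\|y\|/3$ for all $y$. Indeed, for random signs and a unit vector $y$, Khintchine's inequality gives an expectation of at least $1/\sqrt2$. Symmetrization and contraction [10] bound the expected largest shortfall over unit vectors by $2\sqrt{B/(64B)}=1/4$.

Applying this inequality to one tensor factor at a time, together with Minkowski's inequality, gives
$$\operatorname{avg}_j|(K^{\otimes30}y)_j|\ge3^{-30}\|y\|\qquad\text{for }y\in\mathbb R^D.$$
Let the outputs be the entries of $K^{\otimes30}f_\tau$, for all $2R$ transversals. The required inequality follows from (4).

Applying one factor at a time takes $O(DB)$ additions per transversal, and $RDB=O(d\log n)$. Each intermediate form uses every entry of $f_\tau$ at most once, with a sign. These entries depend on disjoint parts of $\theta$, so all coefficients stay in $\{0,\pm1\}$. ∎

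Let $V$ be the matrix with columns $v_h$. The additions in the chain will play the role of carries.

**Lemma 7.** Let $s\ge1$ be an integer. There are positive integers $L_h$ with $\sum_hL_h=O(s\sqrt d+G)$ such that the following hold.

1. Every $t\in\{0,\dots,s\}^d$ equals $Vc(t)$ for an integer vector $c(t)$ in the box $|c_h|\le L_h$.
2. These vectors can be chosen so that, if $\|t-t'\|_1=1$, then $c(t)$ and $c(t')$ are joined inside the box by steps that change one coordinate by one. At each step, $Vc$ is within $\ell_\infty$-distance $2$ of $t$ or $t'$.

*Proof.* Put $\lambda=s\sqrt d/(\kappa|\mathrm{Out}|)$. Consider the real vectors supported on $\mathrm{Out}$ with entries in $[-\lambda,\lambda]$. Their image under $V$ is convex, with support function $\lambda\sum_{h\in\mathrm{Out}}|v_h\cdot\theta|\ge s\|\theta\|_1$. So it contains $[-s,s]^d$. Choose such a real vector $c^\circ(t)$ with $Vc^\circ(t)=t$.

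Define a $G\times G$ matrix $\partial$ as follows. Column $h$ is the $h$-th unit vector minus the signed unit vectors of the arguments of $v_h$. This matrix is triangular with unit diagonal, and $V\partial\varphi=(\varphi_1,\dots,\varphi_d)$ for all $\varphi$. Put
$$\varphi(t)=\partial^{-1}c^\circ(t),\qquad c(t)=\partial\lfloor\varphi(t)\rfloor.$$
The first $d$ coordinates of $\varphi(t)$ form the integer vector $t$, so $Vc(t)=t$.

Let $o_h$ be the number of times $v_h$ is an argument. Set $L_h=1+o_h$, and add $\lceil\lambda\rceil$ if $h\in\mathrm{Out}$. Since $\sum_h o_h\le2G$, the sum of the $L_h$ is as claimed.

Take the integer parts of the points of the segment from $\varphi(t)$ to $\varphi(t')$, making simultaneous changes one at a time. This gives a sequence of integer vectors $\varphi$ joined by unit steps. Each is within $\ell_\infty$-distance $1$ of the segment, so $\partial\varphi$ lies in the box. Each has $V\partial\varphi\in\{t,t'\}$. A unit step in $\varphi$ changes at most three coordinates of $\partial\varphi$, each by one. Make these changes one at a time as well. ∎

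It remains to test that the represented vector has a positive entry, without breaking walks.

**Lemma 8.** Suppose that $S\subseteq\{0,1\}^N$ is accepted by a nondeterministic Boolean circuit of size $O(N)$ and fan-in two. Then $S$ has a $1$-lifting penalty with $O(N)$ auxiliary variables.

*Proof.* A *certificate* consists of a word $w^\circ$, a mask $\mu$ with at most one $1$, and witnesses that $w^\circ$ and $w^\circ\oplus\mu$ belong to $S$. It also includes the gate values of a circuit of size $O(N)$ that checks these conditions.

Introduce variables for two certificates and two switches $s_1,s_2$. Impose $s_1\vee s_2$. When $s_j=1$, require that every gate of certificate $j$ be correct, that its output be true, and that $w_i=w_i^\circ$ for each $i$ with $\mu_i=0$. These are $O(N)$ constraints on at most four variables each, and their solutions project onto $S$.

To follow a step $w\to w'$ in $S$, keep one certificate switched on while writing $w$, $w\oplus w'$ and the necessary data into the other. Switch the new one on, switch the old one off, and flip the variable of $w$. Thus every walk in $S$ lifts to a walk of solutions. Write the constraints as clauses, and apply Lemmas 4 and 3(1). ∎

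**Definition 9.** Split $x_1,\dots,x_k$ into $d$ groups of size at most $s=\lceil k/d\rceil$, and let $t_g$ be the number of true variables in group $g$. Introduce integer counters $c_h\in[-L_h,L_h]$ and $e_g\in[-4,4]$. Each is written in unary, as a difference of two sums of Boolean variables. Let $w$ be the vector of all these variables, and put $y=Vc+e$. The *Hadamard-like gadget* is
$$\mathcal H=\sum_{g=1}^d\binom{t_g-y_g}{2}+\mathcal H_S(w,b'),$$
where $\mathcal H_S$ is the penalty of Lemma 8 for $S=\{w:\max_gy_g\ge1\}$.

To see that Lemma 8 applies, let $N\ge G$ be the length of $w$. The circuit guesses the unit vector of a group $g$ and evaluates the chain on it. This gives all the $(v_h)_g\in\{0,\pm1\}$ with $O(G)$ gates. Then $y_g$ is a sum of $N$ terms in $\{0,\pm1\}$, which can be counted and compared with $1$ using $O(N)$ gates.

**Theorem 10.** The Hadamard-like gadget is a $1$-lifting gadget, and $m_1(k)=O(k^{2/3}\log^{1/3}k)$.

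*Proof.* The pair $(x,w)$ extends to a zero of $\mathcal H$ exactly when
$$t-y\in\{0,1\}^d\quad\text{and}\quad\max_gy_g\ge1.\tag{5}$$
Otherwise $\mathcal H\ge1$. Condition (5) is impossible for $x=0$. For $x\ne0$, put $\hat t_g=\max(t_g-1,0)$, and take the standard counters $c=c(\hat t)$ and $e=t-\hat t$. Then $y=t$, and (5) holds. We use a fixed unary pattern for each value, with consecutive patterns differing in one bit. By Lemma 3(1), it suffices to join neighbouring standard pairs by single flips that preserve (5).

Suppose that a variable of group $g$ goes from $0$ to $1$, and let $t$ denote the new counts. Flip the variable and then increase $e_g$. Now $y=t$ again. If $t_g=1$, we have reached the standard pair.

If $t_g\ge2$, the first condition of (5) implies the second. Move $c$ to $c(\hat t)$ by the steps of Lemma 7. One step changes $Vc$ by some $v\in\{0,\pm1\}^d$, and we perform it as follows:

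1. Decrease $e_l$ for every $l$ with $v_l=1$.
2. Flip the bit of $c$.
3. Increase $e_l$ for every $l$ with $v_l=-1$.

Throughout, $t-y\in\{0,1\}^d$, and at the end $y=t$. By Lemma 7, the entries of $t-Vc$ stay in $[-2,4]$, so those of $e$ stay in $[-3,4]$. This proves the lifting property.

The gadget has $O(s\sqrt d+d\log d)$ auxiliary variables. Consecutive values of $d$ allowed by Lemma 6 have bounded ratio, so we can choose $d=\Theta((k/\log k)^{2/3})$. ∎

## 5 Optimality of the New Gadgets

Fix $r\in\{1,2\}$ and the width-$k$ gadget of an $r$-connected translation, with $m$ auxiliary variables. We assume that $k$ is large and, adding a dummy variable if necessary, that $m\ge1$. We also assume $m\le k^{3/4}/4$, since otherwise our bounds already hold. Put $\varepsilon=k^{-1/4}$. The notation of Section 4 is no longer used.

We will show that, after a rescaling, the fields acting on the original variables are small at typical ground states. Auxiliary moves can then change these fields only a little. Yet they must compensate for the effect of all the original variables.

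### 5.1 Local Fields

Use spins $z\in\{\pm1\}^k$ and $b\in\{\pm1\}^m$, with $+1$ meaning true. Write
$$\mathcal H=-\tfrac12z^TQz-z^T(Ab+h)+R(b),\qquad g=Qz+Ab+h,$$
where $Q$ is symmetric with zero diagonal. Flipping $z_i$ changes the energy by $2z_ig_i$. Hence every ground state satisfies
$$z_ig_i\ge0\quad\text{for all }i.\tag{6}$$

For $p\in[-\frac12,\frac12]^k$, let $\mu_p$ be the product distribution on $z$ with mean $p$, and let $\mathbb E_p$ be its expectation.

**Lemma 11.** If $Q_{il}=0$ for all $i,l\in I$, then $|I|\le m+1$.

*Proof.* Set the variables outside $I$ to false. Then $g_I$ does not depend on $z_I$, and it lies in a fixed subspace of dimension at most $m+1$. If $|I|>m+1$, some $\lambda\in\mathbb R^I$ with a positive entry is orthogonal to this subspace.

Make $z_i$ true exactly when $\lambda_i>0$, and take a ground state over $z$. By (6), the terms $\lambda_ig_i$ are nonnegative, and their sum is zero. So $g_i=0$ for every true variable. We can then make all of them false without changing the energy, a contradiction. ∎

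Restrict $Q,A,h,g$ to a set $I$ of rows, and multiply each row by a positive weight. This preserves (6). For the resulting matrices, let $V$ be the column space of $A$, and let $P$ be the orthogonal projection onto $V$. The vector
$$u(z)=g-Pg=(\mathrm{Id}-P)(Qz+h)$$
does not depend on $b$.

**Lemma 12.** The set $I$ and the weights can be chosen so that $|I|\ge k/2$ and, for all $i\in I$,
$$P_{ii}\le\frac{4m}k\le\varepsilon,\qquad\mathbb E_0u_i^2\le\frac4k\,\mathbb E_0\|u\|^2.$$

*Proof.* First keep all rows, with weights $\sqrt{\omega_i}$. Let the columns of $A_0$ be a basis of the unweighted column space, and put $F(\omega)=\mathbb E_0\|u\|^2$. For $0<\eta<1$, minimize
$$\Phi(\omega)=\frac k{4m}\ln\det\big(A_0^T\operatorname{diag}(\omega)A_0\big)+\frac k4\ln(F+\eta)-\sum_i\ln\omega_i$$
over $[\eta,1]^k$. Since $u$ is a weighted least-squares residual, $\omega_i\,\partial F/\partial\omega_i=\mathbb E_0u_i^2$. Therefore $\omega_i\,\partial\Phi/\partial\omega_i=s_i-1$, where
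$$s_i=\frac k{4m}P_{ii}+\frac k4\,\frac{\mathbb E_0u_i^2}{F+\eta},\qquad\sum_is_i\le\frac k2.$$
At a minimum, $\omega_i<1$ implies $s_i\ge1$, and $\omega_i>\eta$ implies $s_i\le1$. In particular, at least $k/2$ weights equal $1$.

Let $\eta\to0$ along a sequence for which the minimizers converge to some $\omega^*$. Let $I$ be the support of $\omega^*$. Then $|I|\ge k/2$, and eventually $s_i\le1$ for all $i\in I$.

The bound $P_{ii}\le4m/k$ says that $\omega_iv_i^2\le(4m/k)\sum_l\omega_lv_l^2$ for every $v$ in the unweighted column space. This passes to the limit.

For the other bound, fix $z$, and let $u^*$ and $V^*$ correspond to $I$ and $\omega^*$. Using the least-squares solution for $\omega^*$ as a candidate gives $\limsup\|u\|\le\|u^*\|$. The vector $(u_i\sqrt{\omega_i^*/\omega_i})_{i\in I}$ lies in $u^*+V^*$ and has norm at most $\|u^*\|+o(1)$. Since $u^*\perp V^*$, it converges to $u^*$. So $\mathbb E_0u_i^2\le4(F+\eta)/k$ also passes to the limit. ∎

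From now on we use these rows and weights. Call $z$ *regular* if it satisfies the clause and
$$\|v\|^2\le225\sum_{i:\,z_iv_i<0}v_i^2\qquad\text{for all }v\in V.$$
At a ground state, (6) gives $z_i(Pg)_i\ge-|u_i|$. Thus every ground state over a regular $z$ satisfies
$$\|Pg\|\le15\|u(z)\|,\qquad\|g\|\le16\|u(z)\|.\tag{7}$$

**Lemma 13.** Under every $\mu_p$, the vector $z$ is regular with probability at least $1-k^{-3}$.

*Proof.* Let $\tau$ range over the powers of two in $[1/k,\sqrt\varepsilon]$. We approximate a unit vector $v\in V$ greedily, starting from $v'=0$. While some $|v_i-v_i'|$ exceeds $\tau/4$, add $\operatorname{sign}(v_i-v_i')\,\tau P_i/(4\varepsilon)$ to $v'$. Since $(v-v')\cdot P_i=v_i-v_i'$ and $\|P_i\|^2\le\varepsilon$, each step decreases $\|v-v'\|^2$ by at least $\tau^2/(16\varepsilon)$. So there are at most $(2k+1)^{16\varepsilon/\tau^2}$ possible final vectors $v'$.

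For each of them, let $T=\{i:|v_i'|\ge3\tau/4\}$. The events $z_iv_i'<0$, for $i\in T$, are independent and have probability at least $1/4$. Fewer than $|T|/8$ of them occur with probability at most $e^{-|T|/32}$. Take a union bound over all $\tau$ and all $v'$ with $|T|\ge1200\,\varepsilon\ln k/\tau^2$. With probability at least $1-k^{-4}$, all unit $v\in V$ and all $\tau$ satisfy
$$\#\{i:z_iv_i\le-\tau/2\}\ \ge\ \frac18\Big(\#\{i:|v_i|\ge\tau\}-\frac{1200\,\varepsilon\ln k}{\tau^2}\Big).$$

Multiply by $\tau^2$ and sum over $\tau$. Since $|v_i|\le\sqrt\varepsilon$, we have $\sum_{\tau\le|v_i|}\tau^2\ge v_i^2/4-k^{-2}$. Hence
$$\frac{16}3\sum_{i:\,z_iv_i<0}v_i^2\ \ge\ \frac1{32}-O(\varepsilon\log^2k),$$
which suffices because $3/512>1/225$. Finally, $z$ falsifies the clause with probability at most $(3/4)^k$. ∎

The function $u$ is not identically zero. Otherwise, (7) would give $g=0$ at all ground states over regular assignments. For each $l\in I$, Lemma 13 provides two regular assignments that differ only in $z_l$, and Lemma 3(2) gives them a common extension. Subtracting their fields gives $Q_{il}=0$ for all $i\in I$. This contradicts Lemma 11, since $|I|>m+1$.

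We can therefore scale all the weights so that $\mathbb E_0\|u\|^2=k$. Put
$$M=PQ,\qquad N=Q-M,\qquad d_i=N_{ii}=-M_{ii}\quad(i\in I).$$
Then $u(z)=u(0)+Nz$, and
$$\|d\|^2\le\|N\|_F^2\le k,\qquad d_i^2\le\mathbb E_0u_i^2\le4,\qquad\|u(z)\|\le2k.$$

**Lemma 14.** For every $p$, we have $\mathbb E_p\|u\|^2\le16k$. Moreover, $|M_{ii}|\ge1/5$ for at least $k/70$ indices $i\in I$.

*Proof.* Let $\sigma^2=\mathbb E_p\|u\|^2$ and $\xi=z-p$. Each $\xi_i$ has variance in $[\frac34,1]$, so $\|d\|^2\le\|N\|_F^2\le\frac43\sigma^2$. Define
$$a_i=u_i-d_i\xi_i,\qquad t_i=2\xi_i|a_i|-a_i.$$
The variable $a_i$ does not depend on $z_i$. Since $z_i\xi_i\ge1/2$, we have $z_it_i\ge0$. By (6), $t\cdot g\ge0$ at every ground state. For regular $z$, (7) then gives $-t\cdot u\le t\cdot Pg\le15\|Pt\|\|u\|$. For the remaining $z$, we have $|t\cdot u|=O(k^2)$. By Lemma 13,
$$-\mathbb E_p[t\cdot u]\le15\sigma\,(\mathbb E_p\|Pt\|^2)^{1/2}+1.\tag{8}$$
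On the other hand, independence gives
$$-\mathbb E_p[t\cdot u]=\mathbb E_p\|a\|^2-2\sum_id_i\,\mathbb E_p\xi_i^2\;\mathbb E_p|a_i|\ \ge\ \sigma^2-\|d\|^2-2\|d\|\sigma.\tag{9}$$

We now bound $Pt$. Since $Pu=0$, it is the projection of the vector $(\xi_if_i)_{i\in I}$, where $f_i=2|a_i|+d_i$. For $i\ne l$, condition on all spins except $z_i$ and $z_l$. Then $f_i$ is an affine function of $z_l$ with slope at most $2|N_{il}|$ in absolute value, and symmetrically for $f_l$. Hence $|\mathbb E_p[\xi_i\xi_lf_if_l]|\le4|N_{il}N_{li}|$. All entries of $P$ are at most $\varepsilon$ in absolute value, so
$$\mathbb E_p\|Pt\|^2\le\varepsilon\,\mathbb E_p\|f\|^2+4\varepsilon\|N\|_F^2=O(\varepsilon\sigma^2).$$

Combining this with (8) and (9), we get $(1-o(1))\sigma^2\le\|d\|^2+2\|d\|\sigma+1$. Therefore
$$\sigma\le3\|d\|+2\le4\sqrt k.$$
For $p=0$ we have $\sigma=\sqrt k$, so $\|d\|^2\ge k/10$. The entries with $|d_i|<1/5$ contribute at most $k/25$ to this sum, and each other entry contributes at most $4$. ∎

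### 5.2 Auxiliary Moves

Put $\Gamma=200\sqrt k$. Call $\delta\in\{0,\pm1\}^m$ *short* if it has at most $r$ nonzero entries and $\|A\delta\|\le\Gamma$.

**Lemma 15.** There is a matrix $Y$ such that $\|M^T\theta\|_1\le\|Y^T\theta\|$ for all $\theta\in\mathbb R^I$, with
$$\|Y\|_F=O(m\sqrt k)\ \text{ if }r=1,\qquad\|Y\|_*=O(m^2\sqrt k)\ \text{ if }r=2.$$

*Proof.* Fix $\theta$, and let $p_l=\pm1/2$ have the sign of $(M^T\theta)_l$. Draw $z\sim\mu_{-p}$ and $z'\sim\mu_p$ independently. The variable $\theta\cdot M(z'-z)$ has mean $\|M^T\theta\|_1$ and never exceeds twice its mean. So it is at least half its mean with probability at least $1/3$.

Consider the walk $z^j=(z_1',\dots,z_j',z_{j+1},\dots,z_k)$, for $0\le j\le k$. By Lemma 13, all its terms are regular with probability $1-o(1)$. Also,
$$u(z^j)=\mathbb Eu(z^j)+\sum_{l\le j}(z_l'-p_l)N_l+\sum_{l>j}(z_l+p_l)N_l.$$
The first term has norm at most $4\sqrt k$, by Lemma 14. By Kolmogorov's maximal inequality, each of the two sums has norm at most $4\sqrt k$ for all $j$, except with probability at most $1/16$. Since $1/3>1/8+o(1)$, some outcome has all these properties.

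For this outcome, Lemma 3(2) gives an $r$-walk from some $(z,b)$ to some $(z',b')$ that stays over the $z^j$. By (7), $\|g\|\le\Gamma$ along it. An auxiliary move changes $b$ by $2\delta$ and $g$ by $2A\delta$, so $\delta$ is short. Thus $b'-b$ belongs to the span $L$ of the short vectors.

Let $A'$ be any matrix that agrees with $A$ on $L$. If $g,g'$ are the fields at the two ends, then $M(z'-z)=P(g'-g)-A'(b'-b)$. Hence
$$\|M^T\theta\|_1\le4\Gamma\|P\theta\|+4\sqrt m\,\|A'^T\theta\|\le\|Y^T\theta\|,\qquad\text{where }Y=6\,[\,\Gamma P\mid\sqrt m\,A'\,].$$
The space $L$ does not depend on $\theta$, and $P$ has rank at most $m$. It remains to choose $A'$.

For $r=1$, replace by zero the columns of $A$ whose norm exceeds $\Gamma$. Then $\|A'\|_F\le\Gamma\sqrt m$.

For $r=2$, take a basis $\delta_1,\dots,\delta_n$ of $L$ made of short vectors. For each $j$, choose $f$ with $f\cdot\delta_j\ne0$ and $f\cdot\delta_l=0$ for $l\ne j$. Each equation has the form $f_a=0$ or $f_a=\pm f_{a'}$. It remains true if we apply an odd function to all entries of $f$.

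The condition $f\cdot\delta_j\ne0$ says that two numbers $\lambda,\lambda'$ differ, where each is zero or a signed entry of $f$. Say $\lambda\ne0$. Apply the odd function that sends $\pm\lambda$ to $\pm1$ and everything else to $0$. Now $f\cdot\delta_j\in\{\pm1,\pm2\}$. Dividing by this number gives $f^j\in[-1,1]^m$ with $f^j\cdot\delta_j=1$ and $f^j\cdot\delta_l=0$ for $l\ne j$. The matrix $A'=\sum_j(A\delta_j)(f^j)^T$ agrees with $A$ on $L$, and $\|A'\|_*\le\Gamma m^{3/2}$. ∎

**Lemma 16.** Let $X\in\mathbb R^{I\times k}$. If $\|X^T\theta\|_1\le\|Y^T\theta\|$ for all $\theta$, then
$$\Big(\sum_{i\in I}|X_{ii}|^{2/3}\Big)^{3/2}\le\sqrt{\pi/2}\;\|Y\|_*.$$

*Proof.* Let $S=(YY^T)^{1/2}+\eta\,\mathrm{Id}$, with $\eta>0$. Take $\theta=S^{-1/2}\gamma$, where $\gamma$ is a standard Gaussian vector. Taking expectations gives
$$\sqrt{2/\pi}\,\sum_l\|S^{-1/2}X_l\|\le\sqrt{\operatorname{tr}(S^{-1}YY^T)}\le\sqrt{\operatorname{tr}S}.$$
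By Cauchy–Schwarz, $|X_{ii}|\le\sqrt{S_{ii}}\,\|S^{-1/2}X_i\|$. Hölder's inequality then gives
$$\sum_i|X_{ii}|^{2/3}\le(\operatorname{tr}S)^{1/3}\Big(\sum_i\|S^{-1/2}X_i\|\Big)^{2/3}\le(\pi/2)^{1/3}(\operatorname{tr}S)^{2/3}.$$
Let $\eta\to0$. ∎

### 5.3 The Number of Auxiliary Variables

The previous lemmas already give the exponents $2/3$ and $1/2$. The logarithmic factor comes from the next one, which shows that most of $M$ lies close to a space of dimension $O(m/\log k)$.

**Lemma 17.** Let $q=\lceil75m/\log k\rceil$. There is an orthogonal projection $\Pi$ of rank less than $q$ such that $|(\Pi M)_{ii}|\ge1/6$ for at least $k/100$ indices $i\in I$.

*Proof.* With probability at least $1/2$, a uniform $z$ is regular and has $\|u(z)\|\le12\sqrt k$. By (7), $Mz=Pg-Ab-Ph$ is then within distance $\Gamma$ of one of $2^m$ fixed points. So some point $y$ satisfies
$$\Pr[\|Mz-y\|\le\Gamma]\ge2^{-m-1}.\tag{10}$$

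Put $\ell=\lceil k^{1/5}\rceil$ and $\rho=\Gamma q^{-1/2}\ell^{-1/4}$. A *block* is a sequence of $q$ columns of $M$, each at distance at least $\rho$ from the span of the earlier ones. Suppose that there are $\ell$ disjoint blocks. Let $\gamma$ be a centered Gaussian vector with covariance $(q/\Gamma^2)\mathrm{Id}$. Its characteristic function and Hölder's inequality give
$$\begin{aligned}\Pr[\|Mz-y\|\le\Gamma]&\le e^{q/2}\,\mathbb E_z\,e^{-q\|Mz-y\|^2/(2\Gamma^2)}\le e^{q/2}\,\mathbb E_\gamma\prod_l|\cos(\gamma\cdot M_l)|\\&\le e^{q/2}\prod_{\text{blocks }C}\Big(\mathbb E_\gamma\prod_{l\in C}|\cos(\gamma\cdot M_l)|^\ell\Big)^{1/\ell}.\end{aligned}$$

Conditioned on the earlier products in its block, $\gamma\cdot M_l$ is Gaussian with standard deviation at least $\ell^{-1/4}$. Its density modulo $\pi$ is therefore at most $1/\pi+\ell^{1/4}/\sqrt{2\pi}\le\ell^{1/4}$. Moreover, $\int_0^\pi|\cos x|^\ell dx\le\sqrt{2\pi/\ell}$. So the probability is at most
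$$(5\ell^{-1/4})^q\le k^{-q/25}\le2^{-3m},$$
which contradicts (10).

A maximal family of disjoint blocks thus covers fewer than $q\ell=o(k)$ columns. Try to build another block greedily from the remaining columns. The process stops with a subspace $U\subseteq V$ of dimension less than $q$ that is within distance $\rho$ of all of them. Let $\Pi$ project onto $U$. For a remaining column $i\in I$, the vector $M_i-\Pi M_i$ lies in $V$, so
$$|M_{ii}-(\Pi M)_{ii}|\le\rho\sqrt{P_{ii}}\le400\sqrt{m/q}\;\ell^{-1/4}=o(1).$$
Now apply Lemma 14. ∎

**Theorem 18.** Even when arbitrary real weights are allowed,
$$m_1(k)=\Omega(k^{2/3}\log^{1/3}k)\qquad\text{and}\qquad m_2(k)=\Omega(\sqrt k).$$

*Proof.* For $r=2$, apply Lemma 16 to $M$ and the matrix $Y$ of Lemma 15. By Lemma 14, we get $k^{3/2}=O(m^2\sqrt k)$.

For $r=1$, substitute $\Pi\theta$ for $\theta$ in Lemma 15, and apply Lemma 16 to $\Pi M$ and $\Pi Y$. By Lemma 17,
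$$k^{3/2}=O(\|\Pi Y\|_*)=O(\sqrt q\,\|Y\|_F)=O(m\sqrt{qk}).$$
Hence $k^2=O(m^3/\log k+m^2)$. Since $m\le k^{3/4}$, this gives $m^3=\Omega(k^2\log k)$. ∎

For completeness, we recall the logarithmic bound of [2], which holds for every gadget. The polynomial $\prod_b\mathcal H(x,b)$ has degree at most $2^{m+1}$. On $\{0,1\}^k$ it equals a nonzero multiple of $\prod_i(1-x_i)$. Hence $m\ge\log k-1$, and Theorem 5 gives $m_r(k)=\Theta(\log k)$ for all $r\ge3$.

## 6 Conclusions

The tree-like gadget keeps solutions connected under single flips, but it uses polynomially more auxiliary variables than this requires. The Hadamard-like gadget needs $O(k^{2/3}\log^{1/3}k)$, and no clause-by-clause translation with this property improves on it by more than a constant factor. The logarithmic order of the clique-like gadget is compatible with connectivity exactly when moves may flip at least three auxiliary variables.

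These results concern walks that stay at the ground energy, and they do not bound annealing times. We leave open whether the bound for single flips can be attained with a constant energy gap, or by a gadget that is faithful in the stronger sense of [6].

## References

[1] C. Ansótegui, J. Levy. SAT, gadgets, Max2XOR, and quantum annealers. arXiv:2403.00182, 2024.

[2] E. Boros, Y. Crama, E. Rodríguez-Heck. Compact quadratizations for pseudo-Boolean functions. *J. Comb. Optim.* 39, 2020.

[3] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[4] D. Dobrynin, A. Renaudineau, M. Hizzani, D. Strukov, M. Mohseni, J. P. Strachan. Energy landscapes of combinatorial optimization in Ising machines. arXiv:2403.01320, 2024.

[5] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.

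[6] P. Gopalan, P. G. Kolaitis, E. Maneva, C. H. Papadimitriou. The connectivity of Boolean satisfiability: computational and structural dichotomies. *SIAM J. Comput.* 38, 2009.

[7] V. Guruswami, J. R. Lee, A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica* 30, 2010.

[8] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

[9] P. Indyk, S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction. *APPROX–RANDOM*, 2010.

[10] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory* 56, 2010.

[12] Y. Matsuda, H. Nishimori, H. G. Katzgraber. Ground-state statistics from annealing algorithms: quantum versus classical approaches. *New J. Phys.* 11, 2009.

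[13] M. Rudelson, R. Vershynin. Sparse reconstruction by convex relaxation: Fourier and Gaussian measurements. arXiv:math/0602559, 2006.
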